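\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oW}{\overline{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fn}[1]{\lVert#1\rVert_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
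\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Optimal Online Multiview Learning at Every Rank\\ with Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online partial least squares asks for the $r$ leading singular pairs of an $m\times d$ cross-covariance matrix from one pass over two-view data. For $r=1$ and singular value gap $\gamma$, Chen, Yang, Li and Zhao used a diffusion approximation to obtain squared error $\epsilon$ from $O(d\gamma^{-2}\epsilon^{-1}\log(d/\epsilon))$ samples. We give an algorithm that stores $O(r(m+d))$ numbers and needs only $O(\cV\gamma^{-2}(r/\epsilon+\log(m+d)))$ samples, where $\cV$ is the matrix variance of one sample, typically of order $m+d$. The guarantee is non-asymptotic, holds at every rank, needs no gap, and assumes only that $\cV$ is finite. It also settles the open case $r>1$ of gap-free streaming PCA with general matrix updates. We then show that the rate is minimax optimal up to an absolute constant. Finally, we prove that the logarithm is necessary even for Gaussian data, for every one-pass algorithm with $d^{2-\Omega(1)}$ bits of memory.
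\end{abstract}

\section{Introduction}\label{sec:intro}

Many data sets describe each object in two ways, such as the sound and the video of one utterance. Partial least squares (PLS) summarizes what the two views share by finding the directions along which they covary most. Let $(X,Y)\in\RR^m\times\RR^d$ be the views, and let $\Sigma_{XY}=\EE XY^\top$ have singular values $\lambda_1\ge\lambda_2\ge\cdots$ and singular pairs $(\overline u_i,\overline v_i)$. The rank-$r$ problem is
\[
\max_{U\in\RR^{m\times r},\,V\in\RR^{d\times r}}\ \tr(U^\top\Sigma_{XY}V)\quad\text{subject to}\quad U^\top U=V^\top V=I_r .
\]
In the online setting \citep{arora12}, independent samples arrive one by one, and the memory should be comparable to the size of the answer.

Singular vectors with nearly equal singular values cannot be told apart, so we measure accuracy at a resolution $\gamma\in(0,\lambda_r]$. Let $\overline U_\gamma$ and $\overline V_\gamma$ collect the pairs with $\lambda_i>\lambda_r-\gamma$, and define
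\[
\err_\gamma(U,V)=\min_{O:\ O^\top O=I_r}\ \fn{U-\overline U_\gamma O}^2+\fn{V-\overline V_\gamma O}^2 .
\]
If $\gamma\le\lambda_r-\lambda_{r+1}$, this is the squared distance to the set of global optima. A guarantee that holds for every $\gamma$ is called \emph{gap-free}. The noise level is
\[
\cV=\max\big\{\norm{\EE\norm Y^2XX^\top},\ \norm{\EE\norm X^2YY^\top}\big\}.
\]
It is $O(m+d)$ whenever the one-dimensional marginals of $X$ and $Y$ have bounded fourth moments.

The convex relaxation of \citet{arora16} has an $\epsilon^{-2}$ rate for the objective value and may store a full $m\times d$ matrix. \citet{chen17} studied a nonconvex Hebbian iteration instead. Their main result, for $r=1$ and $\gamma=\lambda_1-\lambda_2$, is that
\begin{equation}\label{eq:old}
O\Big(\frac{d}{\epsilon\gamma^2}\log\frac d\epsilon\Big)
\end{equation}
samples give error $O(\epsilon)$ with probability $3/4$. The derivation replaces the iteration by its diffusion limit as the step size tends to zero. They list a non-asymptotic theory and the case $r>1$ as open.

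Finite-sample bounds are available from streaming principal component analysis (PCA), since PLS is the eigenvector problem for the mean of
\begin{equation}\label{eq:dilation}
H=\begin{pmatrix}0&XY^\top\\YX^\top&0\end{pmatrix}.
\end{equation}
These bounds concern the algorithm of \citet{oja82} and are optimal up to logarithmic factors at best. \citet{jain16} treat $r=1$ and \citet{huang21} treat every $r$, both assuming a gap and almost surely bounded updates. \citet{allenzhu17} and \citet{liang23} are gap-free for every $r$, but need updates of the form $xx^\top$, which excludes \eqref{eq:dilation}. The closest result is due to \citet{gu26}. It is gap-free, allows general updates with finite variance, and is optimal up to polylogarithmic factors. It covers only $r=1$, and its authors leave $r>1$ open.

We remove all of these restrictions together and determine the exact order of the sample complexity. Our algorithm stores $O(r(m+d))$ numbers and achieves $\err_\gamma\le\epsilon$ with probability $9/10$ from
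\begin{equation}\label{eq:new}
O\Big(\frac{\cV}{\gamma^2}\Big(\frac r\epsilon+\log(m+d)\Big)\Big)
\end{equation}
samples (Corollary~\ref{cor:pls}). The logarithm multiplies neither $r$ nor $1/\epsilon$. The algorithm differs from that of \citet{chen17}. It is built on a \emph{filter}, which turns a stretch of the stream into a noisy projector onto the eigenvalues above a chosen level. The construction has three phases.
\begin{enumerate}
\item A cascade of $2r$ Hebbian learners with random complex step sizes runs on the filtered stream. After $O(\log(m+d))$ rounds, a small sketch of their trajectories has constant overlap with $r$ good directions.
\item One more filter raises the accuracy to $\epsilon$. It also tests whether $r$ eigenvalues lie above the chosen level.
\item A search based on this test locates $\lambda_r$ and increases the cost by only a constant factor.
\end{enumerate}

Two lower bounds accompany the result. Theorem~\ref{thm:minimax} shows that no estimator improves on \eqref{eq:new} in the worst case, whatever its memory. Theorem~\ref{thm:memory} concerns Gaussian instances that a batch SVD solves with $O(d/\gamma^2)$ samples. On these, every one-pass algorithm with $s$ bits needs $\Omega(d\gamma^{-2}\log(d^2/s))$ samples.

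\medskip
\noindent\textbf{Notations}: We write $\norm\cdot$ for the Euclidean and operator norms, $\fn\cdot$ for the Frobenius norm, $A^*$ for the conjugate transpose, and $s_r(A)$ for the $r$-th largest singular value. The Chebyshev polynomials of the first and second kind are $\mathsf T_j$ and $\mathsf U_j$, and $\sinc t=(\sin t)/t$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

\section{Stochastic Spectral Filtering}\label{sec:filter}

We work in a model that contains both PLS and streaming PCA.

\begin{assumption}\label{ass}
The samples are independent copies of a random matrix $H\in\RR^{D\times D}$, $D\ge2$, whose mean $Q$ is symmetric. For known $\Lambda,\sigma>0$, we have $\norm Q\le\Lambda$ and $\EE\norm{(H-Q)x}^2\le\sigma^2\norm x^2$ for all $x$.
\end{assumption}

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $Q$, and let $\Pi_a$ project onto the eigenvectors with eigenvalue greater than $a$. For \eqref{eq:dilation}, $D=m+d$ and the positive eigenvalues are the nonzero singular values of $\Sigma_{XY}$, with eigenvectors $(\overline u_i;\overline v_i)/\sqrt2$. In that case $Q^2+\EE(H-Q)^2=\EE H^2$ has norm $\cV$, so we may take $\sigma=\Lambda=\sqrt\cV$.

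A filter has four parameters $(a,g,\beta,\delta)$: a level $|a|\le2\Lambda$, a width $0<g\le\Lambda$, and bias and noise tolerances $0<\delta\le\beta\le1/2$. Set
\[
\eta=\frac1{4\Lambda},\quad\alpha=\frac{\eta g}6,\quad\vartheta=\arccos(\eta a)+3\alpha,\quad q=\Big\lceil\log\frac1\beta\Big\rceil,\quad J=\Big\lceil\frac{eq}\alpha\Big\rceil,\quad N=\frac{6000\sigma^2}{g^2\delta^2}.
\]
Define $c_0=\vartheta/\pi$ and, for $j\ge1$ and $1\le i\le J$,
\[
c_j=\frac{2\sin(j\vartheta)}{\pi j}\sinc^2(j\alpha)\sinc^q\Big(\frac{j\alpha}q\Big),\qquad\tau_i=\sum_{j=i}^J|c_j|,\qquad b_i=\Big\lceil N\Big(\alpha\tau_i+\frac1J\Big)\Big\rceil .
\]
Let $\hat H_i$ be the average of the next $b_i$ samples. The filter is the random linear map $\hat F$ given by
\begin{equation}\label{eq:filter}
x_0=x,\quad x_1=\eta\hat H_1x_0,\quad x_j=2\eta\hat H_jx_{j-1}-x_{j-2},\qquad\hat Fx=\sum_{j=0}^Jc_jx_j .
\end{equation}
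Each product $\hat H_jx_{j-1}$ is accumulated sample by sample, and the scalars are computed on the fly. Applying $\hat F$ to $k$ vectors at once therefore takes $O(kD)$ memory.

\begin{proposition}\label{prop:filter}
Under Assumption~\ref{ass}, the filter uses $O\big(\sigma^2/(g\delta)^2+(\Lambda/g)\log(1/\beta)\big)$ samples. Its mean $F=\EE\hat F$ is a polynomial in $Q$, and the following hold.
\begin{enumerate}
\item $\norm{F-\varphi(Q)}\le\beta$ for a function $\varphi:[-\Lambda,\Lambda]\to[0,1]$ with $\varphi(\lambda)=1$ for $\lambda\ge a$ and $\varphi(\lambda)=0$ for $\lambda\le a-g$.
\item $\EE\norm{(\hat F-F)x}^2\le\delta^2\norm x^2$ for all $x\in\CC^D$.
\item $\EE\norm{(\hat F-F)x}^2\le(\delta/\sigma)^2\,\EE\norm{(H-Q)x}^2$ for every eigenvector $x$ of $Q$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:filter} contains the proof. Polynomial approximations of spectral projectors are standard; see, e.g., \citet{frostig16}. Chebyshev recurrences with independent noisy matrices appear in \citet{desa17} and \citet{adams18}. The unequal batch sizes $b_i$ keep the term $\sigma^2/(g\delta)^2$ free of logarithms.

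\section{Global Convergence by Complex Step Sizes}\label{sec:complex}

A random start needs about $\log D$ filtered steps to reach the leading eigenvectors. A second-moment analysis keeps the total noise of these steps bounded, which costs a second logarithm. We avoid this by randomizing the step size.

Fix $0<h\le1/8$ and an integer $L\ge h^{-2}\log(eD)$, and put $\theta=1/L$. A \emph{seed} is an independent pair $(w_0,z)$. Here $w_0$ is uniform on the unit sphere of $\CC^D$, and
\begin{equation}\label{eq:seed}
z=h(1+\ii y),\quad\text{where $y\in\RR$ has density}\quad\frac{\sin\pi\theta}{2\theta(\cosh\pi y+\cos\pi\theta)} .
\end{equation}
Given matrices $G_1,\dots,G_L$, the \emph{learner} with this seed iterates
\begin{equation}\label{eq:learner}
w_t=\frac{(I+zG_t)w_{t-1}}{\norm{(I+zG_t)w_{t-1}}} .
\end{equation}

\begin{proposition}\label{prop:learner}
Let $(\cF_t)_{t=0}^L$ be a filtration independent of the seed, and let $\oW\in\RR^{D\times r}$ be a fixed matrix with orthonormal columns. Suppose that $G_t=M_t+\Xi_t$, where
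\begin{enumerate}
\item $M_t$ is Hermitian and $\cF_{t-1}$-measurable, with $\norm{M_t}\le2$;
\item $\Xi_t$ is $\cF_t$-measurable, $\EE[\Xi_t\mid\cF_{t-1}]=0$ and $\EE[\Xi_t^*\Xi_t\mid\cF_{t-1}]\preceq\delta^2I$, with $\delta\le h^3\min\{1,\sqrt{L/r}\}$.
\end{enumerate}
Let $\cR=\frac1L\sum_tw_{t-1}^*M_tw_{t-1}$ and $\cC=\lambda_{\max}\big(\frac1L\sum_t\oW^\top M_t\oW\big)$. Then
\[
\EE\big(\cC-\EE[\cR\mid\cF_L]\big)_+\le31h .
\]
\end{proposition}

Appendix~\ref{app:learner} contains the proof. The idea of drawing the step size of Oja's algorithm at random, and analyzing it through complex step sizes, is due to \citet{buzaglo26}. They use a real heavy-tailed step and bounded gains, and obtain regret $O(\sqrt{L\log D\log L})$. Our learner takes the complex step itself. The law \eqref{eq:seed} comes from the interpolation inequality of \citet{hirschman52}, which \citet{sutter17} applied to matrix products to prove the multivariate Golden--Thompson inequality.

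As a by-product, taking $\Xi_t=0$ and $h=\sqrt{\log(eD)/L}$ gives expected regret at most $31\sqrt{L\log(eD)}$ against any fixed real gains $0\preceq M_t\preceq I$ (the bound is trivial if $h>1/8$). A real learner earns the same expected reward by playing the direction of $\re w_{t-1}$ or $\im w_{t-1}$, with probabilities equal to their squared norms. This removes the factor $\sqrt{\log L}$ from the bound of \citet{buzaglo26}.

\section{Global Convergence at Rank $r$}\label{sec:main}

Assumption~\ref{ass} is in force throughout this section. We assume $2r\le D$, which always holds for PLS, and let $\oW$ hold $r$ leading eigenvectors of $Q$. Phases I and II take a level $\mu\in[-\Lambda,\Lambda]$ and a width $g\in(0,\Lambda]$ as inputs, and Phase III chooses them. Every filter uses fresh samples.

\subsection{Phase I: Escaping from the Random Start}

Set $h=10^{-4}$ and $L=\lceil h^{-2}\log(eD)\rceil$. Let $\hat F_1,\dots,\hat F_L$ be filters with parameters $(\mu,g,h,h^3\min\{1,\sqrt{L/r}\})$. Start $2r$ learners from independent seeds, and draw an independent uniform index $t_*\in\{1,\dots,L\}$. Round $t$ has three steps.
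\begin{enumerate}
\item Apply Gram--Schmidt to $w^{(1)}_{t-1},\dots,w^{(2r)}_{t-1}$ to get $K_t\in\CC^{D\times2r}$ with orthonormal columns. If a residual vanishes, choose that column by a fixed rule from the earlier columns. Let $P_t^{(j)}$ project onto the first $j$ columns, with $P_t^{(0)}=0$.
\item Update learner $j$ by \eqref{eq:learner} with $G_t=\hat F_t-P_t^{(j-1)}$.
\item Let $R_t=(\re K_t,\ \im K_t)$. Feed the columns of $R_t/\sqrt L$ to a Frequent Directions sketch $S_0$ with $\ell=16r/h$ columns.
\end{enumerate}
The output is the real matrix $S=(S_0,\ R_{t_*})$, which has $O(r)$ columns. Frequent Directions \citep{liberty13} is a deterministic algorithm that uses $O(\ell D)$ memory and $O(\ell D)$ amortized time per input vector. For inputs $y_i\in\RR^D$, it guarantees
\begin{equation}\label{eq:fd}
0\preceq\sum_iy_iy_i^\top-S_0S_0^\top\preceq\frac2\ell\sum_i\norm{y_i}^2\,I .
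\end{equation}

\begin{proposition}\label{prop:one}
Phase I uses $O\big((\sigma/g)^2(r+\log D)+(\Lambda/g)\log D\big)$ samples, and $\fn S^2\le4r$ always. If $\lambda_r\ge\mu$, then $s_r(\Pi_{\mu-g}S)\ge1/200$ with probability at least $0.95$.
\end{proposition}

The triangular structure follows the rule of \citet{sanger89} and the cascade of no-regret learners of \citet{streeter08}. It makes the gains of each learner independent of that learner's seed. The proof, in Appendix~\ref{app:one}, rests on a dichotomy. If the learners cover every direction of $\oW$ on average over time, then $S_0$ succeeds. Otherwise every learner competes with an uncovered direction whose gain is close to one. The learners are then nearly orthogonal and nearly inside the range of $\Pi_{\mu-g}$, so $R_{t_*}$ succeeds. Neither case uses a gap, and constant average regret suffices for every $r$.

\subsection{Phase II: Refinement and Testing}

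Given $\epsilon\in(0,1]$, let $\hat F'$ be a filter with level $\mu-g$, width $g$ and $\beta=\delta=10^{-4}\sqrt{\epsilon/r}$. Compute $Z=\hat F'S$, and let $W$ hold $r$ leading left singular vectors of $Z$. We \emph{accept} if $s_r(Z)\ge1/400$. Phases I and II together form the routine $\mathrm{Probe}(\mu,g,\epsilon)$.

\begin{proposition}\label{prop:two}
$\mathrm{Probe}(\mu,g,\epsilon)$ uses $O\big((\sigma/g)^2(r/\epsilon+\log D)+(\Lambda/g)\log(D/\epsilon)\big)$ samples. With probability at least $0.93$, both of the following hold.
\begin{enumerate}
\item If $\lambda_r\ge\mu$, it accepts.
\item If it accepts, then $\fn{(I-\Pi_{\mu-2g})W}^2<\epsilon$ and $\lambda_r>\mu-2g$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:two} contains the proof.

\subsection{Phase III: Locating the Level}

We find $\lambda_r$ by a search with approximate tests, as is done for ground state energies by \citet{lin20}. Let $l_i=2\Lambda(2/3)^i$, let $k$ be the first index with $l_k\le\gamma/2$, and put $a_0=-\Lambda$. For $i=0,\dots,k-1$, run $\mathrm{Probe}(a_i+2l_i/3,\,l_i/6,\,1)$ independently $10(k-i)+1$ times. Set $a_{i+1}=a_i+l_i/3$ if most runs accept, and $a_{i+1}=a_i$ otherwise. Finally, return the matrix $W$ computed by $\mathrm{Probe}(a_k,\gamma/4,\epsilon)$.

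\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, $1\le r\le D/2$, $0<\gamma\le\Lambda$ and $0<\epsilon\le1$. The algorithm makes one pass over
\[
n=O\Big(\frac{\sigma^2}{\gamma^2}\Big(\frac r\epsilon+\log D\Big)+\frac\Lambda\gamma\log\frac D\epsilon\Big)
\]
samples and stores $O(rD)$ numbers. With probability at least $9/10$, we have $a_k\le\lambda_r\le a_k+\gamma/2$ and
\[
\fn{(I-\Pi_{\lambda_r-\gamma})W}^2\le\epsilon .
\]
Each sample is multiplied by $O(r)$ vectors. The remaining work is $O\big(nrD+r^2D\log D\log^2(2\Lambda/\gamma)\big)$ operations.
\end{theorem}

This is the gap-free rank-$r$ guarantee for general updates that \citet{gu26} leave open, though we obtain it with a different algorithm from Oja's. For PLS, split $W=(W_1;W_2)$ into blocks of $m$ and $d$ rows. Let $U$ and $V$ be matrices with orthonormal columns nearest to $\sqrt2W_1$ and $\sqrt2W_2$ in Frobenius norm.

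\begin{corollary}\label{cor:pls}
Suppose $\cV<\infty$, $0<\gamma\le\lambda_r$ and $0<\epsilon\le1$. Run the algorithm on \eqref{eq:dilation} with $\sigma=\Lambda=\sqrt\cV$ and accuracy $\epsilon/16$. It stores $O(r(m+d))$ numbers, uses
\[
n=O\Big(\frac\cV{\gamma^2}\Big(\frac r\epsilon+\log(m+d)\Big)\Big)
\]
samples, and achieves $\err_\gamma(U,V)\le\epsilon$ with probability at least $9/10$. Any known upper bound may replace $\cV$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\subsection{Extension to Local Variance}

When there is a gap, the leading term depends only on the noise at the optimum.

\begin{corollary}\label{cor:local}
In Theorem~\ref{thm:main}, suppose also that $\lambda_r-\lambda_{r+1}\ge\gamma$ and that a bound $\sigma_\star^2\ge\EE\fn{(H-Q)\oW}^2$ is known. With $O(rD)$ memory, the same accuracy is attained with probability at least $4/5$ from
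\[
O\Big(\frac{\sigma_\star^2}{\gamma^2\epsilon}+\frac{\sigma^2}{\gamma^2}\Big(\sqrt{\frac r\epsilon}+r+\log D\Big)+\frac\Lambda\gamma\log\frac D\epsilon\Big)\quad\text{samples.}
\]
\end{corollary}

Appendix~\ref{app:local} contains the proof. The rate \eqref{eq:old} takes $r=1$ and $m=d$, and treats the moments $\EE(\overline u_i^\top X)^2(\overline v_j^\top Y)^2$ as constants. Under that convention $\sigma_\star^2=O(d)$, even if $\cV$ is larger. So in the regime $\epsilon\to0$ of \eqref{eq:old}, the corollary gives $O(d/(\epsilon\gamma^2))$.

\subsection{Extension to Missing Values}

Suppose each coordinate is observed independently with probability $p$. Set the missing coordinates to zero and divide the others by $p$, to get $\tilde X$ and $\tilde Y$. Then $\EE\tilde X\tilde Y^\top=\Sigma_{XY}$ and
\[
\EE\norm{\tilde Y}^2\tilde X\tilde X^\top=p^{-1}\,\EE\norm Y^2\big(XX^\top+(p^{-1}-1)\diag(XX^\top)\big)\preceq p^{-2}\cV I .
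\]
The same holds with the views exchanged. Corollary~\ref{cor:pls} thus applies with $\cV/p^2$ in place of $\cV$.

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal P(d,r,\gamma)$ be the set of distributions on $\RR^d\times\RR^d$ with $\cV\le12d$ for which $\Sigma_{XY}$ has exactly $r$ nonzero singular values, all equal to $\gamma$.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c>0$ with the following property. Let $d\ge\max\{2r,1/c\}$, $0<\gamma\le1$ and $0<\epsilon\le c$. If an estimator based on $n$ samples achieves $\err_\gamma\le\epsilon$ with probability at least $3/4$ on every member of $\mathcal P(d,r,\gamma)$, then
\[
n\ge c\,\frac d{\gamma^2}\Big(\frac r\epsilon+\log d\Big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:minimax}, is a standard use of Fano's inequality. After rescaling $X$, it matches Corollary~\ref{cor:pls} for every ratio $\cV/\gamma^2\ge12d$.

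The logarithm in Theorem~\ref{thm:minimax} comes from a sparse, non-Gaussian distribution. For Gaussian data it is forced by the memory constraint. An \emph{$s$-bit algorithm} keeps a state in $\{0,1\}^s$. Each new state is an arbitrary measurable function of the old state, the current sample, the time, and a random seed independent of the data. The output is a function of the last state and that seed.

\begin{theorem}\label{thm:memory}
There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le c$ and $1\le s\le cd^2$. If an $s$-bit algorithm reads $n$ samples and achieves $\err_\gamma\le1$ with probability at least $3/4$ on every centered Gaussian member of $\mathcal P(d,1,\gamma)$, then
\[
n\ge c\,\frac d{\gamma^2}\log\frac{d^2}s .
\]
\end{theorem}

\citet{dey26} found a $d\log d$ threshold for Oja's algorithm in the spiked covariance model, whereas Theorem~\ref{thm:memory} applies to all algorithms. The memory bounds of \citet{dudeja24} and \citet{pensia26} give polynomial tradeoffs when the signal lies in higher moments. Our proof, in Appendix~\ref{app:memory}, shows that a block of order $d/\gamma^2$ samples at most triples the information in memory, up to an additive $O(\sqrt s)$. Geometric growth of information also drives the query lower bounds of \citet{simchowitz18}.

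\section{Discussions}

We have determined the worst-case sample complexity of online PLS up to a constant, and attained it with memory proportional to the output. Several limitations remain.
\begin{enumerate}
\item Our constants are very large and we report no experiments. We do not claim that the plain Hebbian iteration attains \eqref{eq:new}.
\item The success probability is a constant. With a gap, $UV^\top$ estimates a fixed matrix, so the usual median of $O(\log(1/\nu))$ runs has failure probability $\nu$. We have not determined the optimal dependence on $\nu$.
\item The algorithm needs upper bounds on $\sigma$ and $\norm Q$. Its memory is counted in real numbers, as in the cited streaming PCA results, while Theorem~\ref{thm:memory} counts bits. We do not analyze rounding.
\end{enumerate}
Canonical correlation analysis is also not covered. There the relevant inner product is unknown, so the projections of Phase I would themselves have to be estimated.

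\appendix

\section{Detailed Proofs in Section~\ref{sec:filter}}

\subsection{Proof of Proposition~\ref{prop:filter}}\label{app:filter}

\begin{proof}
\emph{Sample count.} We have
\begin{equation}\label{eq:tau}
\sum_{i=1}^J\tau_i=\sum_{j=1}^Jj|c_j|\le\int_0^\infty\min\{1,(t\alpha)^{-2}\}\,dt=\frac2\alpha .
\end{equation}
Hence $\sum_ib_i\le3N+J$. Since $\alpha\le1/24$, we also have $J\le3q/\alpha=18q/(\eta g)$. This gives the stated count.

\emph{Mean.} The batches are independent, so $F=\sum_{j=0}^Jc_j\mathsf T_j(\eta Q)$. Let $\zeta$ be the sum of two uniform variables on $[-\alpha,\alpha]$ and $q$ uniform variables on $[-\alpha/q,\alpha/q]$, all independent. Let $\phi(\omega)$ be the probability that $\omega+\zeta\in[-\vartheta,\vartheta]$ modulo $2\pi$. Multiplying the Fourier coefficients of this arc by the characteristic function of $\zeta$ gives $\phi(\omega)=\sum_{j\ge0}c_j\cos j\omega$. Put
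\[
\varphi(\lambda)=\phi(\arccos(\eta\lambda))=\sum_{j\ge0}c_j\mathsf T_j(\eta\lambda)\in[0,1].
\]
Note that $|\zeta|<3\alpha$ almost surely. If $\lambda\ge a$, then $\arccos(\eta\lambda)\le\vartheta-3\alpha$, so $\varphi(\lambda)=1$. If $\lambda\le a-g$, then $|\arccos'|\ge1$ gives $\pi\ge\arccos(\eta\lambda)\ge\vartheta+3\alpha$, so $\varphi(\lambda)=0$. For $j>J$ we have $|\sinc(j\alpha/q)|^q\le e^{-q}\le\beta$. Therefore
\[
\norm{F-\varphi(Q)}\le\sum_{j>J}|c_j|\le\frac\beta{\alpha^2}\sum_{j>J}j^{-3}\le\beta .
\]

\emph{Variance.} Fix $x$ and let $v=\sup_j\EE\norm{(H-Q)\mathsf T_j(\eta Q)x}^2$. Since $\norm{\mathsf T_j(\eta Q)}\le1$, we have $v\le\sigma^2\norm x^2$. For an eigenvector, $v=\EE\norm{(H-Q)x}^2$. It thus suffices to prove $\EE\norm{(\hat F-F)x}^2\le\delta^2v/\sigma^2$.

Let $\rho_j=x_j-\mathsf T_j(\eta Q)x$. Define the martingale differences $\xi_1=\eta(\hat H_1-Q)x_0$ and $\xi_i=2\eta(\hat H_i-Q)x_{i-1}$ for $i\ge2$. By \eqref{eq:filter}, $\rho_0=0$, $\rho_1=\xi_1$ and $\rho_j=2\eta Q\rho_{j-1}-\rho_{j-2}+\xi_j$. Thus
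\begin{equation}\label{eq:duhamel}
\rho_j=\sum_{i=1}^j\mathsf U_{j-i}(\eta Q)\xi_i,\qquad(\hat F-F)x=\sum_{i=1}^J\Big(\sum_{j=i}^Jc_j\mathsf U_{j-i}(\eta Q)\Big)\xi_i .
\end{equation}
From $|\mathsf U_j(t)|\le(1-t^2)^{-1/2}$ and $\norm{\eta Q}\le1/4$ we get $\norm{\mathsf U_j(\eta Q)}^2\le16/15$. Batch $i$ is independent of $x_{i-1}$, so
\[
\EE\norm{\xi_i}^2\le\frac{8\eta^2}{b_i}\big(v+\sigma^2\EE\norm{\rho_{i-1}}^2\big).
\]
We show by induction that $\sigma^2\EE\norm{\rho_j}^2\le v$. If this holds for all indices below $j$, then $\EE\norm{\xi_i}^2\le16\eta^2v/b_i$ for $i\le j$. Using $b_i\ge N/J$ and $q\le1/\beta\le1/\delta$, we obtain
\[
\sigma^2\EE\norm{\rho_j}^2\le\frac{18\sigma^2\eta^2J^2}N\,v\le\frac{5832}{6000}\,q^2\delta^2v\le v ,
\]
which completes the induction. Finally, $b_i\ge N\alpha\tau_i$, so \eqref{eq:tau} and \eqref{eq:duhamel} give
\[
\EE\norm{(\hat F-F)x}^2\le18\eta^2v\sum_i\frac{\tau_i^2}{b_i}\le\frac{36\eta^2v}{N\alpha^2}=\frac{1296\,v}{Ng^2}\le\frac{\delta^2v}{\sigma^2}.\qedhere
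\]
\end{proof}

\section{Detailed Proofs in Section~\ref{sec:complex}}

\subsection{Proof of Proposition~\ref{prop:learner}}\label{app:learner}

We use the following case of the inequality of \citet{hirschman52}. If $p$ is entire and $\log|p(\zeta)|\le C(1+|\zeta|^2)$ for some $C$, then for $0<\theta<1$,
\begin{equation}\label{eq:hirschman}
\log|p(\theta)|\le\int_\RR\omega_0(y)\log|p(\ii y)|\,dy+\int_\RR\omega_1(y)\log|p(1+\ii y)|\,dy,
\end{equation}
where
\[
\omega_0(y)=\frac{\sin\pi\theta}{2(\cosh\pi y-\cos\pi\theta)},\qquad\omega_1(y)=\frac{\sin\pi\theta}{2(\cosh\pi y+\cos\pi\theta)} .
\]
Applying \eqref{eq:hirschman} to $e^{\pm\zeta}$ and $e^{\pm\zeta^2}$ shows that $\int\omega_1=\theta$ and $\int y^2(\omega_0+\omega_1)=\theta-\theta^2$. In particular, \eqref{eq:seed} is the probability density $\omega_1/\theta$. Also $\cosh\pi y-\cos\pi\theta\ge2(y^2+\theta^2)$, so $\omega_0(y)\le\theta/(y^2+\theta^2)$. It follows that
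\begin{equation}\label{eq:moments}
\EE|z|^2\le2h^2,\qquad\int y^2\omega_0\le\theta,\qquad\int\sqrt{|y|/\theta}\;\omega_0\le\int\frac{\sqrt{|t|}}{1+t^2}\,dt=\pi\sqrt2\le4.5 .
\end{equation}

\begin{proof}
The iteration is almost surely well defined, because $z$ has no atoms and is independent of the $G_t$. For $u\in\CC$, put
\[
B_t(u)=(I+uG_t)\cdots(I+uG_1),\qquad A_t(u)=(I+uM_t)\cdots(I+uM_1).
\]
Let $\overline M=\frac1L\sum_tM_t$. Choose a unit vector $x$ in the complex span of $\oW$ with $x^*\overline Mx=\cC$. For each realization of the data, we apply \eqref{eq:hirschman} to the polynomial $p(\zeta)=x^*B_L(h\zeta)x$.

\emph{Step 1: the effect of the noise.} Fix $u$. Suppose that $\norm{A_t(u)^{-1}}\le\kappa_1$ and $\norm{I+uM_t}^2+|u|^2\le\kappa_2$ for all $t\le L$, with constants $\kappa_1,\kappa_2\ge1$. Let $\Delta(u)=\fn{A_L(u)^{-1}B_L(u)\oW-\oW}$. Then
\begin{equation}\label{eq:BA}
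\norm{B_L(u)x-A_L(u)x}\le\norm{A_L(u)}\,\Delta(u).
\end{equation}
Since $A_t$ is $\cF_{t-1}$-measurable, $A_t^{-1}B_t\oW$ is a martingale with increments $uA_t^{-1}\Xi_tB_{t-1}\oW$. Conditioning step by step and using $\delta\le1$ gives $\EE\fn{B_t\oW}^2\le r\kappa_2^t$. Hence $\EE\Delta(u)^2\le\kappa_1^2\kappa_2^L|u|^2\delta^2rL$. As $\delta\sqrt{rL}\le h^3/\theta$, we get
\begin{equation}\label{eq:Delta}
\EE\Delta(u)\le\kappa_1\kappa_2^{L/2}h^3|u|/\theta .
\end{equation}

\emph{Step 2: the interior point.} For $u=h\theta$, we may take $\kappa_1=(1-2h)^{-1}$ and $\kappa_2=(1+3h\theta)^2$. Then \eqref{eq:Delta} gives $\EE\Delta(h\theta)\le\frac43e^{3/8}h^4\le2h^4$. So the event $\Omega=\{\Delta(h\theta)\le h^2\}\in\cF_L$ has probability at least $1-2h^2$. Expanding the product gives
\[
\norm{A_L(h\theta)-I-h\overline M}\le e^{2h}-1-2h\le3h^2,\qquad\norm{A_L(h\theta)}\le2 .
\]
On $\Omega$, \eqref{eq:BA} yields $|p(\theta)|\ge1+h\cC-5h^2$. We have $|h\cC-5h^2|\le3h$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence
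\begin{equation}\label{eq:interior}
\log|p(\theta)|\ge h\cC-14h^2\quad\text{on }\Omega .
\end{equation}

\emph{Step 3: the left boundary.} Let $u=\ii hy$. Since $M_t$ is Hermitian, the squared singular values of $I+uM_t$ lie in $[1,1+4h^2y^2]$. So we may take $\kappa_1=1$ and $\kappa_2=1+5h^2y^2$, and \eqref{eq:BA} gives
\[
\log|p(\ii y)|\le\cE_0(y):=2h^2y^2L+\log(1+\Delta(\ii hy)).
\]
By Jensen's inequality, \eqref{eq:Delta} and $\log(1+t)\le\sqrt t$,
\[
\EE\cE_0(y)\le4.5h^2y^2L+\log(1+h^4|y|/\theta)\le4.5h^2y^2L+h^2\sqrt{|y|/\theta}.
\]
Thus $\EE\int\omega_0\cE_0\le9h^2$ by \eqref{eq:moments}.

\emph{Step 4: the right boundary.} The last integral in \eqref{eq:hirschman} is at most $\theta\,\EE[\log\norm{B_L(z)}\mid\cF_L]$. If $v$ is a leading right singular vector of $B_L(z)$, then $\norm{B_L(z)w_0}\ge\norm{B_L(z)}\,|v^*w_0|$. Given $z$ and $\cF_L$, the variable $|v^*w_0|^2$ is $\mathrm{Beta}(1,D-1)$. Its logarithm has mean $-\sum_{j<D}1/j\ge-\log(eD)$. Next, telescoping and $\log(1+t)\le t$ give
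\[
\log\norm{B_L(z)w_0}=\frac12\sum_t\log\norm{(I+zG_t)w_{t-1}}^2\le hL\cR+\cE_1,
\]
where we used that $w_{t-1}^*M_tw_{t-1}$ is real and $\re z=h$, and where
\[
\cE_1=\sum_t\re(z\,w_{t-1}^*\Xi_tw_{t-1})+\frac{|z|^2}2\sum_t\norm{G_tw_{t-1}}^2 .
\]
Conditionally on the seed, the first sum is a martingale whose increments have second moment at most $|z|^2$. Under the same conditioning, $\norm{G_tw_{t-1}}^2$ has mean at most $5$. Therefore $\theta\,\EE|\cE_1|\le h\sqrt{2/L}+5h^2\le6.5h^2$. Since $\theta\log(eD)\le h^2$, the last integral in \eqref{eq:hirschman} is at most
\[
h\,\EE[\cR\mid\cF_L]+\theta\,\EE[\,|\cE_1|\mid\cF_L]+h^2/2 .
\]

\emph{Step 5: conclusion.} Combine \eqref{eq:hirschman} and \eqref{eq:interior} with Steps 3 and 4. On $\Omega$,
\[
h\big(\cC-\EE[\cR\mid\cF_L]\big)\le14.5h^2+\int\omega_0\cE_0+\theta\,\EE[\,|\cE_1|\mid\cF_L].
\]
The right side is nonnegative and has mean at most $30h^2$. Off $\Omega$ we use $\cC-\cR\le4$. Altogether, $\EE(\cC-\EE[\cR\mid\cF_L])_+\le30h+8h^2\le31h$.
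\end{proof}

\section{Detailed Proofs in Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

\begin{proof}
The sample count follows from Proposition~\ref{prop:filter}, because $L/\delta^2=h^{-6}\max\{L,r\}$. We have $\fn{R_t}^2=2r$, so $\fn{S_0}^2\le2r$ by \eqref{eq:fd}, and $\fn S^2\le4r$.

Now suppose $\lambda_r\ge\mu$. Write $\Pi=\Pi_{\mu-g}$ and $F=\EE\hat F_t$. By Proposition~\ref{prop:filter},
\begin{equation}\label{eq:F}
-hI\preceq F\preceq\Pi+hI,\qquad\oW^\top F\oW\succeq(1-h)I .
\end{equation}
Let $\cA_j$ be the event that $\lambda_{\min}\big(\frac1L\sum_t\oW^\top P_t^{(j)}\oW\big)\le h$. These events decrease as $j$ grows.

Fix $j$. Let $\cF_t$ be generated by $\hat F_1,\dots,\hat F_t$ and the seeds of learners $1,\dots,j-1$. This filtration is independent of seed $j$, and $P_t^{(j-1)}$ is $\cF_{t-1}$-measurable. So Proposition~\ref{prop:learner} applies to learner $j$ with $M_t=F-P_t^{(j-1)}$ and $\Xi_t=\hat F_t-F$. For $w=w_{t-1}^{(j)}$, \eqref{eq:F} gives
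\[
\chi_t^{(j)}:=\norm{(I-\Pi)w}^2+\norm{P_t^{(j-1)}w}^2\le1+h-w^*M_tw .
\]
The event $\cA_{j-1}$ belongs to $\cF_L$ and contains $\cA_{2r}$. On it, $\cC\ge1-2h$ by \eqref{eq:F}. Since $\chi_t^{(j)}\ge0$,
\begin{equation}\label{eq:loss}
\EE\Big[\mathbf 1_{\cA_{2r}}\frac1L\sum_t\chi_t^{(j)}\Big]\le\EE\Big[\mathbf 1_{\cA_{j-1}}\big(1+h-\EE[\cR\mid\cF_L]\big)\Big]\le3h+31h=34h .
\end{equation}

Let $\tilde w$ be column $j$ of $K_t$. Then $w=P_t^{(j-1)}w+c\tilde w$ with $c\in[0,1]$, so
\[
\norm{w-\tilde w}^2=2-2c\le2(1-c^2)=2\norm{P_t^{(j-1)}w}^2 .
\]
The triangle and Cauchy--Schwarz inequalities now give $\norm{(I-\Pi)\tilde w}^2\le3\chi_t^{(j)}$. Summing \eqref{eq:loss} over $j$, we obtain
\[
\EE\big[\mathbf 1_{\cA_{2r}}\fn{(I-\Pi)K_{t_*}}^2\big]\le204hr .
\]
By Markov's inequality, one of the two cases below occurs with probability at least $1-408h\ge0.95$. In both we use $R_tR_t^\top\succeq\frac12P_t^{(2r)}$. This holds because $R_tR_t^\top$ is the average of $P_t^{(2r)}$ and its entrywise conjugate, which is also positive semidefinite.
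\begin{enumerate}
\item[\textbf{a.}] $\fn{(I-\Pi)K_{t_*}}^2\le r/2$. Then at least $r$ of the $2r$ eigenvalues of $K_{t_*}^*\Pi K_{t_*}$ are at least $1/2$. Hence $s_r(\Pi R_{t_*})^2\ge1/4$.
\item[\textbf{b.}] $\cA_{2r}$ fails. Then \eqref{eq:fd} gives $\oW^\top S_0S_0^\top\oW\succeq(h/2-4r/\ell)I=(h/4)I$. As $\Pi\oW=\oW$, we get $s_r(\Pi S_0)^2\ge h/4$.
\end{enumerate}
In either case $s_r(\Pi S)\ge\sqrt h/2=1/200$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

\begin{proof}
The sample count follows from Propositions~\ref{prop:filter} and~\ref{prop:one} and $r\le D$. Let $\varphi$ be the function attached to $\hat F'$. Then $\Pi_{\mu-g}\varphi(Q)=\Pi_{\mu-g}$ and $(I-\Pi_{\mu-2g})\varphi(Q)=0$. Since $\hat F'$ is independent of $S$,
\[
\EE\fn{Z-\varphi(Q)S}^2\le(\beta^2+\delta^2)\,4r=8\cdot10^{-8}\epsilon .
\]
So $\fn{Z-\varphi(Q)S}\le\sqrt\epsilon/500$ with probability at least $0.98$. We work on this event and, when $\lambda_r\ge\mu$, also on the event of Proposition~\ref{prop:one}.

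If $\lambda_r\ge\mu$, then $s_r(Z)\ge s_r(\Pi_{\mu-g}S)-1/500\ge1/400$, so the probe accepts.

If the probe accepts, then $W=ZC$ for a matrix with $\norm C\le400$. Hence
\[
\fn{(I-\Pi_{\mu-2g})W}\le400\,\fn{Z-\varphi(Q)S}\le0.8\sqrt\epsilon<1 .
\]
In particular, $\Pi_{\mu-2g}$ is injective on the range of $W$. Its rank is therefore at least $r$, which means $\lambda_r>\mu-2g$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pls}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The intervals $[a_i,a_i+l_i]$ are nested in $[-\Lambda,\Lambda]$, so every probe has admissible parameters. Call a probe correct if both conclusions of Proposition~\ref{prop:two} hold. Given the past, Hoeffding's inequality shows that most probes of stage $i$ are correct, except with probability at most $\exp(-2\cdot0.43^2\cdot10(k-i))\le e^{-3.6(k-i)}$. These bounds sum to less than $0.03$. So with probability at least $0.9$, every stage has a correct majority and the final probe is correct.

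On this event, the decision of stage $i$ agrees with some correct probe. Acceptance then implies $\lambda_r>a_i+l_i/3$, and rejection implies $\lambda_r<a_i+2l_i/3$. By induction, $\lambda_r\in[a_i,a_i+l_i]$ for all $i$. Thus $a_k\le\lambda_r\le a_k+\gamma/2$. The final probe accepts, and $\fn{(I-\Pi_{a_k-\gamma/2})W}^2<\epsilon$. The error bound follows because $\Pi_{a_k-\gamma/2}\preceq\Pi_{\lambda_r-\gamma}$.

For $i<k$ we have $l_i>(3/2)^{k-i}\gamma/3$. By Proposition~\ref{prop:two}, stage $i$ uses at most $O\big((k-i)(2/3)^{k-i}\big)$ times the stated number of samples. These factors have a bounded sum.

Probes run one after another, and each keeps $O(r)$ vectors. Outside the filters, a probe spends $O(r^2DL)$ operations on Gram--Schmidt, projections, the sketch and one SVD. There are $O(k^2)$ probes, and $k=O(\log(2\Lambda/\gamma))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pls}]
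Since $\gamma\le\lambda_r\le\sqrt\cV$, the term $(\sqrt\cV/\gamma)\log(D/\epsilon)$ is absorbed by the other terms. The columns of $E=(\overline U_\gamma;\overline V_\gamma)/\sqrt2$ are an orthonormal basis for the range of $\Pi_{\lambda_r-\gamma}$. Let $O$ be the polar factor of $E^\top W$, and let $s_1,\dots,s_r\le1$ be the singular values of $E^\top W$. On the event of Theorem~\ref{thm:main},
\[
\fn{W-EO}^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\fn{(I-\Pi_{\lambda_r-\gamma})W}^2\le\epsilon/8 .
\]
By the choice of $U$, we have $\fn{U-\overline U_\gamma O}\le2\fn{\sqrt2W_1-\overline U_\gamma O}$, and likewise for $V$. Hence $\err_\gamma(U,V)\le8\fn{W-EO}^2\le\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}\label{app:local}

\begin{proof}
We may assume $\sigma_\star^2\le r\sigma^2$. Run the algorithm with accuracy $\epsilon_1=\min\{1,\sqrt{r\epsilon}\}/100$, and condition on an outcome in the event of Theorem~\ref{thm:main}. Let $\hat F$ be a fresh filter with level $a_k$, width $\gamma/2$, and
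\[
\beta^2=\delta^2=\frac{10^{-4}\epsilon}{\sigma_\star^2/\sigma^2+\epsilon_1}\le10^{-2}.
\]
Return an orthonormal basis $W'$ for the range of $Z=\hat FW$.

Since $\lambda_r\ge a_k$ and $\lambda_{r+1}\le a_k-\gamma/2$, we have $\varphi(Q)=\Pi:=\oW\oW^\top$. Split $W=\Pi W+(I-\Pi)W$ and apply parts 3 and 2 of Proposition~\ref{prop:filter} to the two pieces. This gives
\[
\EE\fn{(\hat F-F)W}^2\le2\delta^2(\sigma_\star^2/\sigma^2+\epsilon_1)=2\cdot10^{-4}\epsilon .
\]
So $\fn{(\hat F-F)W}\le0.05\sqrt\epsilon$ with probability at least $0.9$. As $F$ commutes with $\Pi$, we also have $\fn{(I-\Pi)FW}\le\beta\sqrt{\epsilon_1}\le0.01\sqrt\epsilon$. Finally, $s_r(Z)\ge s_r(\Pi W)-\beta-0.05\ge1/2$. Hence $\fn{(I-\Pi)W'}\le0.12\sqrt\epsilon$.

The sample count follows from $r/\epsilon_1=O(r+\sqrt{r/\epsilon})$, $\epsilon_1/\epsilon\le\sqrt{r/\epsilon}$ and $\log(1/\beta)=O(\log(D/\epsilon))$.
\end{proof}

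\section{Detailed Proofs in Section~\ref{sec:lower}}

If $X$ and $Y$ are centered Gaussian vectors in $\RR^d$ with covariances at most $2I$, then $\EE(a^\top X)^2(b^\top Y)^2\le12$ for unit vectors $a,b$, by Cauchy--Schwarz. Hence $\cV\le12d$ for all the Gaussian instances below.

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
On $\mathcal P(d,r,\gamma)$, the bound $\err_\gamma\le\epsilon$ implies $\fn{\gamma UV^\top-\Sigma_{XY}}^2\le2\gamma^2\epsilon$. Take $M$ members whose cross-covariances have pairwise squared Frobenius distances above $8\gamma^2\epsilon$, and whose pairwise Kullback--Leibler divergences are at most $\mathsf k$. The estimator identifies the true member with probability at least $3/4$. Fano's inequality then gives
\begin{equation}\label{eq:fano}
n\mathsf k\ge\tfrac34\log M-\log2 .
\end{equation}

\emph{First family.} Let $X\sim N(0,I_d)$ and $Y\mid X\sim N(\Sigma_Z^\top X,I_d)$, where
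\[
\Sigma_Z=\gamma\begin{pmatrix}(I_r-Z^\top Z)^{1/2}&Z^\top\\0&0\end{pmatrix},\qquad Z\in\{\pm t\}^{(d-r)\times r},\qquad t^2r(d-r)=20\epsilon\le1 .
\]
The cross-covariance is $\Sigma_Z$, so these distributions lie in $\mathcal P(d,r,\gamma)$. The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov09} gives $M\ge2^{r(d-r)/8}$ sign patterns, any two of which differ in at least one eighth of their entries. For these, $\fn{\Sigma_Z-\Sigma_{Z'}}^2\ge10\gamma^2\epsilon$. Also $\fn{\Sigma_Z-\Sigma_0}^2\le2\gamma^2\fn Z^2$, so the divergence $\frac12\fn{\Sigma_Z-\Sigma_{Z'}}^2$ is at most $80\gamma^2\epsilon$. By \eqref{eq:fano}, $n=\Omega(rd/(\gamma^2\epsilon))$.

\emph{Second family.} For $j=r,\dots,d$, let $\Sigma^{(j)}=\gamma(e_je_j^\top+\sum_{i<r}e_ie_i^\top)$. Draw $i$ uniformly from $\{1,\dots,d\}$ and then $\zeta\sim N(\Sigma^{(j)}_{ii},1)$. Put $X=\sqrt d\,e_i$ and $Y=\zeta X$. Then $\EE XY^\top=\Sigma^{(j)}$ and $\cV\le2d$. The squared distances equal $2\gamma^2$ and the divergences equal $\gamma^2/d$. By \eqref{eq:fano} with $M\ge d/2$, we get $n=\Omega(d\gamma^{-2}\log d)$. Averaging the two bounds proves the theorem.
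\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

In this section $\theta=(u,v)$ is a pair of independent uniform unit vectors in $\RR^d$. Choose $\kappa\in(0,\gamma)$ with $\kappa/(1-\kappa^2)=\gamma$. Given $\theta$, let $(X,Y)$ have density $\sqrt{1-\kappa^2}\exp(\kappa\,u^\top xy^\top v)$ with respect to $N(0,I_{2d})$. This is a centered Gaussian law with $\Sigma_{XY}=\gamma uv^\top$. Its covariance is within $2\kappa$ of $I$ in operator norm, so it lies in $\mathcal P(d,1,\gamma)$.

Cut the stream into blocks of $b=\lfloor c_0d/\kappa^2\rfloor$ samples, where $c_0=10^{-5}$. For small $c$, the hypotheses force $d$ to be large and $b\ge8d$. Write a block as $\mathsf Z=(\mathsf X;\mathsf Y)\in\RR^{2d\times b}$. Let $P_\theta$ be its law, and let $P_0$ be the standard Gaussian law. Define
\[
\cG=\big\{\mathsf Z:\ \norm{\mathsf Z\mathsf Z^\top-bI}\le26\sqrt{bd}\big\}.
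\]
With probability at least $1-2e^{-d}$, the singular values of a standard Gaussian $2d\times b$ matrix lie within $\sqrt{8d}$ of $\sqrt b$ \citep{ds01}. Its Gram matrix is then within $12\sqrt{bd}$ of $bI$. Multiplying by the square root of the covariance, and using $2\kappa b\le2\sqrt{bd}$, shows that $P_\theta(\cG)$ and $P_0(\cG)$ are at least $1-2e^{-d}$. On $\cG$ we have $\norm{\mathsf X\mathsf Y^\top}\le26\sqrt{bd}$ and $\norm{\mathsf Z}\le4\sqrt b$.

\begin{lemma}\label{lem:chi}
For every $p\ge1$ and every measurable $A\subseteq\cG$ with $P_0(A)>0$,
\[
\log\EE_\theta\Big(\frac{P_\theta(A)}{P_0(A)}\Big)^2\le3+\frac p2+\frac2p\log\frac1{P_0(A)} .
\]
\end{lemma}

\begin{proof}
Let $\Phi(M)=\log\EE_\theta\exp(u^\top Mv)$. We first show that $\fn{\nabla\Phi(M)}\le2/\sqrt d$ on the convex set $\{\norm M\le d/4\}$. By orthogonal invariance, we may take $M$ diagonal. Let $\langle\cdot\rangle$ denote the average under the law of $\theta$ tilted by $\exp(u^\top Mv)$. Then $\nabla\Phi=\langle uv^\top\rangle$. This matrix is diagonal, since the tilted law is invariant under each sign change $(u_i,v_i)\mapsto(-u_i,-v_i)$.

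On the sphere, the Laplacian of $u_i^2$ is $2-2du_i^2$. The spherical gradients in $u$ of $u_i^2$ and $u^\top Mv$ have inner product $2u_i(M_{ii}v_i-u_i\,u^\top Mv)$. Integration by parts therefore gives
\[
\big\langle(d+u^\top Mv)\,u_i^2\big\rangle=1+M_{ii}\langle u_iv_i\rangle .
\]
Adding the same identity for $v_i$ yields $\frac{3d}4\langle u_i^2+v_i^2\rangle\le2+\frac d4\langle u_i^2+v_i^2\rangle$. Hence $|\langle u_iv_i\rangle|\le2/d$, which proves the gradient bound.

Now consider two blocks and define
\[
\Psi(\mathsf Z,\mathsf Z')=\log\EE_\theta\Big[\frac{dP_\theta}{dP_0}(\mathsf Z)\frac{dP_\theta}{dP_0}(\mathsf Z')\Big]=b\log(1-\kappa^2)+\Phi\big(\kappa(\mathsf X\mathsf Y^\top+\mathsf X'\mathsf Y'^\top)\big).
\]
On $\cG\times\cG$, the argument of $\Phi$ has operator norm at most $52\sqrt{c_0}\,d\le d/4$. It is also $8\kappa\sqrt b$-Lipschitz there in Frobenius norm. So $\Psi$ has Lipschitz constant at most $16\sqrt{c_0}\le1$ on $\cG\times\cG$. Let $\tilde\Psi$ be a $1$-Lipschitz function on the whole space that agrees with $\Psi$ on $\cG\times\cG$.

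Let $\EE_0$ denote expectation under $P_0\otimes P_0$. Since $\EE_0e^\Psi=1$, Markov's inequality shows that $\tilde\Psi\le\log4$ with probability at least $3/4-4e^{-d}\ge1/2$. A $1$-Lipschitz function of a standard Gaussian vector has variance at most one and satisfies $\EE_0e^{p(\tilde\Psi-\EE_0\tilde\Psi)}\le e^{p^2/2}$ \citep[Theorems 3.20 and 5.5]{blm13}. Chebyshev's inequality gives $\EE_0\tilde\Psi\le\log4+\sqrt2\le3$. By Jensen's inequality,
\[
\EE_\theta\Big(\frac{P_\theta(A)}{P_0(A)}\Big)^2=\EE_0\big[e^{\tilde\Psi}\mid A\times A\big]\le\Big(\frac{\EE_0e^{p\tilde\Psi}}{P_0(A)^2}\Big)^{1/p}\le\frac{e^{3+p/2}}{P_0(A)^{2/p}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Fix a seed for which the success probability, averaged over $\theta$, is at least $3/4$. The algorithm is now deterministic. Pad the stream with ignored samples to make $k=\lceil n/b\rceil$ blocks. If $k>d$, then $n\ge db$ and we are done. Otherwise, replace the law of each block by $P_\theta(\cdot\mid\cG)$. This changes the success probability by at most $2de^{-d}$, so it stays at least $1/2$.

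Let $\mathsf m_i$ be the state after block $i$, and let $I_i=I(\theta;\mathsf m_i)$ be its mutual information with $\theta$. Then $I_0=0$. Fix $i\ge1$, and let $A$ be the set of blocks in $\cG$ that take $\mathsf m_{i-1}$ to $\mathsf m_i$. This set is a function of the two states. Given $\theta$ and $\mathsf m_{i-1}$, the transition has probability $P_\theta(A\mid\cG)$. Put
\[
f=\EE\log\frac{P_\theta(A)}{P_0(A)},
\]
which is finite because the log-likelihood ratio is bounded on $\cG$.

Conditional mutual information is at most the mean divergence from any transition law that does not depend on $\theta$. We use the law $P_0(A\mid\cG)$. Since $P_\theta(\cG)\ge1/2$, the chain rule gives
\begin{equation}\label{eq:info}
I_i\le I(\theta;\mathsf m_{i-1},\mathsf m_i)\le I_{i-1}+f+1 .
\end{equation}
The conditional entropy of $\mathsf m_i$ is at most $s\log2$, so
\[
\EE\log\frac1{P_0(A)}=f+\EE\log\frac1{P_\theta(A)}\le f+(s+1)\log2\le f+2s .
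\]
Recall the variational inequality $\EE_\nu\psi\le\mathrm{KL}(\nu\,\|\,\pi)+\log\EE_\pi e^\psi$. Apply it with $\pi$ the prior, $\nu$ the posterior of $\theta$ given the two states, and $\psi=2\log(P_\theta(A)/P_0(A))$. Averaging over the states and using Lemma~\ref{lem:chi} and \eqref{eq:info}, we get
\[
2f\le(I_{i-1}+f+1)+3+\frac p2+\frac2p(f+2s).
\]
The choice $p=4\sqrt s$ yields $f\le2I_{i-1}+14\sqrt s$. By \eqref{eq:info}, $I_i\le3I_{i-1}+15\sqrt s$. Therefore $I_k\le8\cdot3^k\sqrt s$.

If $\err_\gamma(\hat u,\hat v)\le1$, then $|\hat u^\top u|\ge1/2$. For a unit vector $\hat u$ independent of $u$, this event has probability at most $2e^{-d/8}$. For the output of the algorithm, it has probability at least $1/2$. The data processing inequality gives
\[
I_k\ge\frac12\Big(\frac d8-\log2\Big)-\log2\ge\frac d{32}.
\]
Hence $3^k\ge d/(256\sqrt s)$. Since $d^2/s\ge1/c$ is large, $k-1\ge\frac14\log(d^2/s)$. The theorem follows from $n>(k-1)b$ and $b\ge c_0d/(2\gamma^2)$.
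\end{proof}

\end{document}
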